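\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\fl}{\mathsf{fl}}
\newcommand{\um}{\mathbf{u}}
\newcommand{\Xt}{\widetilde X}

\title{A Short Proof that Mixed Recursive Triangular Inversion is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobczyk et al.\ introduced the mixed recursive algorithm (MXR) to invert the triangular matrices of Delta-Rule linear transformers, and proved that it is logarithmically stable. We give a short, self-contained proof of their theorem. It follows the inverse of the computed matrix instead of the matrix itself. An exact step of the recursion leaves the error in this inverse unchanged, so the rounding errors of different steps simply add. The conclusion is also stronger: the exponent of the condition number drops from $\polylog(n)$ to $3$, and it remains constant if the assumption on the norm of the input is removed.
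\end{abstract}

\section{Introduction}

Linear transformers with the Delta-Rule process a sequence in chunks. For each chunk they invert a matrix
\[
A=I+L\in\mathbb{R}^{n\times n},\qquad L\text{ strictly lower triangular}.
\]
Sobczyk et al.\ \cite{source} proposed an algorithm for this task, MXR, that uses about $2\log(n)$ matrix products. It first inverts diagonal blocks of constant size with a factorized power series (the Cayley--Hamilton method, MCH). It then merges neighbouring blocks with the recursion of Bunch and Hopcroft \cite{bh} (MBH). Their main theorem \cite[Theorem 3.1]{source} says that, when $\|L\|_2=\poly(n)$, the relative error of MXR is at most $n^{O(1)}\kappa^{\polylog(n)}\um$. Here $\kappa$ is the condition number of $A$ and $\um$ is the machine precision.

\subsection{Motivation and Contributions}

The proof in \cite{source} has three ingredients. The first is a multi-page analysis of MCH, with separate recurrences for the norms and errors of the powers and partial products (Appendix B.3 there). The second is an induction showing that the unrolled recursion is correct (Appendix B.2). The third is the logarithmic stability of MBH, quoted from Demmel, Dumitriu and Holtz \cite[Section 3.1]{ddh}. That result comes from a first-order recurrence in which each level multiplies the forward error by a factor of order $\kappa$.

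We replace these ingredients by one block identity and two textbook estimates, all proved below.
\begin{description}
\item[One invariant:] An exact merge preserves the backward error (Lemma \ref{lem:merge}). This gives both the correctness and the stability of the recursion, and there are no higher-order terms to discard.
\item[No separate analysis of MCH:] The first phase is an expression of constant size. The estimate that bounds the rounding error of one merge applies to it as well.
\item[A stronger bound:] The exponent of $\kappa$ is $3$ (Theorem \ref{thm:main}). For Delta-Rule matrices, relative accuracy $\epsilon$ therefore needs only $\log(1/\epsilon)+O(\log(n))$ bits, in place of $\log(1/\epsilon)+\polylog(n)$.
\end{description}

The closest earlier argument is due to Zhang \cite[Theorem 1(a)]{zhang}, in a study of diagonal scaling and a posteriori error certificates. It writes the forward error of the block recursion exactly as a sum over the splits and leaves, where the term of a split includes a product of earlier errors. The fact that local errors add is thus already present there, and taking norms in that formula gives the power $\kappa^3$ to first order. Passing to the backward error removes the quadratic terms and the need for an expansion. To our knowledge, an a priori bound with a constant exponent has not been stated for MXR before.

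\section{Preliminaries}

Throughout, $\|\cdot\|$ is the spectral norm and logarithms are to base two. We write
\[
\alpha:=\|A\|,\qquad \nu:=\|A^{-1}\|,\qquad \kappa:=\alpha\nu .
\]

\subsection{Floating point model}

We use the model of \cite[Section 2.1]{source}. The input is stored exactly, and there is no overflow or underflow. For an absolute constant $C\ge 1$ and $\mu:=n^C\um$, operations on $n\times n$ matrices satisfy
\begin{equation}\label{eq:model}
\|\fl(U\pm V)-(U\pm V)\|\le\mu(\|U\|+\|V\|),\qquad
\|\fl(UV)-UV\|\le\mu\|U\|\|V\|.
\end{equation}
The following consequence is standard (cf.\ \cite[Chapter 3]{higham}). The \emph{majorant} of an expression built from matrix sums, differences and products is the number obtained by replacing each input by its norm and each minus sign by a plus sign.

\begin{lemma}\label{lem:formula}
Let $\mu\le1$. An expression with majorant $p$ is evaluated with error $O(\mu p)$, where the constant depends only on the number of operations.
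\end{lemma}
\begin{proof}
We use induction on the expression; the inputs have no error. Let $U,V$ be subexpressions with majorants $p,q$. Then $\|U\|\le p$ and $\|V\|\le q$, so by induction their computed values $\widetilde U,\widetilde V$ have norms $O(p)$ and $O(q)$. By \eqref{eq:model}, the error in $U\pm V$ is $O(\mu(p+q))$. The error in $UV$ is
\[
\big(\fl(\widetilde U\widetilde V)-\widetilde U\widetilde V\big)+(\widetilde U-U)\widetilde V+U(\widetilde V-V),
\]
and each of these three terms has norm $O(\mu pq)$.
\end{proof}

\subsection{Numerical stability}

\begin{definition}[{\cite[Definition 2.1]{source}}]\label{def:stable}
An inversion algorithm is $f$-stable on a class of inputs if, for some constants $c_1,c_2$, its output $\Xt$ satisfies
\[
\|\Xt-A^{-1}\|\le c_1n^{c_2}\kappa^f\um\cdot\|A^{-1}\|.
\]
\end{definition}

As usual, this is a statement about sufficiently small $\um$: the analysis of MCH in \cite{source} assumes an upper bound on $\um$, and that of \cite{ddh} is to first order. We prove the inequality whenever it promises any accuracy, that is, whenever $c_1n^{c_2}\kappa^f\um\le1$. Appendix \ref{app:small} shows that the model requires some restriction on $\um$, even for $f=\polylog(n)$.

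To pass between forward and backward errors we use the classical perturbation bound for the inverse. If $M$ is invertible and $\|M^{-1}\|\|N-M\|\le\frac12$, then $N$ is invertible and
\begin{equation}\label{eq:perturb}
\|N^{-1}\|\le2\|M^{-1}\|,\qquad
\|N^{-1}-M^{-1}\|\le2\|M^{-1}\|^2\,\|N-M\|.
\end{equation}
Indeed, $\|Nx\|\ge\|x\|/(2\|M^{-1}\|)$ for every $x$, and $N^{-1}-M^{-1}=N^{-1}(M-N)M^{-1}$.

\subsection{Triangular matrices and their diagonal blocks}

Both $A$ and $A^{-1}$ have unit diagonal, so $\alpha,\nu\ge1$ and $\|L\|\le2\alpha$. We take $n$ to be a power of two, since padding $A$ with an identity block changes neither $\alpha$ nor $\nu$.

For $b$ dividing $n$, let $[M]_b$ keep the $b\times b$ diagonal blocks of $M$ and set all other entries to zero. This linear map does not increase the norm, and $[MN]_b=[M]_b[N]_b$ for lower triangular $M,N$. In particular, $A_b:=[A]_b$ has inverse $[A^{-1}]_b$, and hence
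\begin{equation}\label{eq:blocks}
\|A_b\|\le\alpha,\qquad\|A_b^{-1}\|\le\nu .
\end{equation}

Algorithm \ref{alg:mxr} is MXR with its subroutines written out.\footnote{The refinement routine in \cite{source} is printed with $I-L$; we use $I+L$, the matrix being inverted. As in Appendix B.2 there, the last merge is the one with $b=n/2$.} Its parameters are two constants: a power of two $b_0\le n$, and the number $r$ of iterative refinement (IR) steps, which is $0$ by default. Constants in $O(\cdot)$ may depend on both. We put $s:=2^rb_0$ and number blocks from zero.

\begin{algorithm}[htb]
\caption{MXR$(L,n,b_0,r)$, from \cite{source}}\label{alg:mxr}
\begin{algorithmic}[1]
\State $D\gets[L]_{b_0}$, \quad $X\gets I-D$, \quad $Y\gets D$
\State \textbf{for} $i=1,\dots,\log(b_0)-1$ \textbf{do} \ $Y\gets Y\cdot Y$, \ $X\gets X+X\cdot Y$ \Comment{MCH}
\State \textbf{for} $i=1,\dots,r$ \textbf{do} \ $X\gets X+(I-X(I+L))X$ \Comment{IR}
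\For{$b=b_0,2b_0,\dots,n/2$} \Comment{MBH}
\State $D_e,\,D_o\gets$ the even and the odd blocks of $[X]_b$, as $n\times n$ matrices
\State $X\gets D_e+D_o-D_o\,L\,D_e$
\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\section{Analysis of the method}

Let $\Xt_b$ denote $[X]_b$ for the computed $X$ at the start of pass $b$, and let $\Xt_n$ be the output. Thus $\Xt_b$ approximates $A_b^{-1}$. In the manner of Wilkinson \cite{wilkinson}, we measure its quality by the \emph{backward error} $\Xt_b^{-1}-A_b$.

\subsection{The initial blocks (MCH)}

Higham \cite{higham95} and Sobczyk et al.\ \cite[Lemma 3.2]{source} analysed the factorized power series for matrices of arbitrary size. For blocks of constant size, Lemma \ref{lem:formula} is enough.

\begin{lemma}\label{lem:initial}
If $\mu\le1$, then $\|\Xt_{b_0}-A_{b_0}^{-1}\|=O(\mu\alpha^{s-1})$.
\end{lemma}
\begin{proof}
In exact arithmetic, lines 1--2 give $X=\sum_{j<b_0}(-D)^j=A_{b_0}^{-1}$, because $D^{b_0}=0$. Line 3 does not change $[X]_{b_0}$, because $[I-XA]_{b_0}=0$.

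Lines 1--3 form an expression of constant size in $I$, $D$ and $L$. After line 2 its majorant is $\sum_{j<b_0}\|D\|^j=O(\alpha^{b_0-1})$, and each refinement turns a majorant $p\ge1$ into $O(\alpha p^2)$. The final majorant is therefore $O(\alpha^{s-1})$, and Lemma \ref{lem:formula} applies.
\end{proof}

\subsection{The merging step (MBH)}

The recursion rests on the formula for the inverse of a $2\times2$ block triangular matrix; see \cite{higham95,ddh,zhang} for earlier error analyses. We apply the same formula in the opposite direction, to the result of a merge.

\begin{lemma}\label{lem:merge}
Let $W=[W]_b$ be any invertible block diagonal matrix, with even and odd parts $D_e,D_o$. Then $Z:=[D_e+D_o-D_oLD_e]_{2b}$ is invertible, and
\[
Z^{-1}-A_{2b}=W^{-1}-A_b .
\]
\end{lemma}
\begin{proof}
Consider one diagonal block of size $2b$. Let $P,Q$ be the two blocks of $W$ inside it, and let $B$ be the lower left quarter of the corresponding block of $A$. The block of $Z^{-1}$ is
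\[
\begin{pmatrix}P&0\\-QBP&Q\end{pmatrix}^{-1}
=\begin{pmatrix}P^{-1}&0\\B&Q^{-1}\end{pmatrix}.
\]
So $Z^{-1}-W^{-1}$ consists of the blocks $B$, and so does $A_{2b}-A_b$.
\end{proof}

\subsection{The mixed recursive algorithm (MXR)}

\begin{theorem}\label{thm:main}
There is a constant $c=c(b_0,r)$ with the following property. For every strictly lower triangular $L$, if
\[
\eta:=c\,n^C\log(2n)\,\big(\kappa^3+\kappa\|A\|^s\big)\,\um\le1,
\]
then the output of Algorithm \ref{alg:mxr} satisfies $\|\Xt_n-A^{-1}\|\le\eta\,\|A^{-1}\|$.

In particular, MXR is $3$-stable, and hence $\polylog(n)$-stable, on inputs with $\|L\|=\poly(n)$. It is $\max\{3,s+1\}$-stable on all inputs.
\end{theorem}
\begin{proof}
If $\|\Xt_b\|\le2\nu$, then the expression in line 6 has majorant $O(\alpha\nu^2)$. By Lemmas \ref{lem:formula} and \ref{lem:initial} we can therefore fix a constant $c_0\ge1$ such that, for $\mu\le1$,
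\[
\phi:=c_0\,\mu\,(\alpha\nu^2+\alpha^{s-1})
\]
bounds both the rounding error of any such pass and the initial error $\|\Xt_{b_0}-A_{b_0}^{-1}\|$. Put $\delta:=8\alpha^2\phi$ and $c:=16c_0$, so that $\eta=2\nu\delta\log(2n)$. The assumption $\eta\le1$ gives $\mu\le1$ and $\alpha\phi\le\frac1{16}$.

We show by induction on $k$ that, for $b=2^kb_0\le n$, the matrix $\Xt_b$ is invertible and
\begin{equation}\label{eq:invariant}
\|\Xt_b^{-1}-A_b\|\le(k+1)\delta .
\end{equation}
Since $k+1\le\log(2n)$, the right-hand side is at most $\eta/(2\nu)\le1/(2\nu)$.

For $k=0$, we apply \eqref{eq:perturb} with $M=A_{b_0}^{-1}$. By \eqref{eq:blocks}, this gives $\|\Xt_{b_0}^{-1}-A_{b_0}\|\le2\alpha^2\phi\le\delta$.

Suppose that \eqref{eq:invariant} holds for some $b<n$, and let $Z$ be the exact merge of $W=\Xt_b$. By \eqref{eq:perturb} with $M=A_b$ we have $\|\Xt_b\|\le2\nu$, and so $\|\Xt_{2b}-Z\|\le\phi$. Lemma \ref{lem:merge} gives
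\[
\|Z^{-1}-A_{2b}\|\le(k+1)\delta,
\]
and in particular $\|Z^{-1}\|\le2\alpha$. By \eqref{eq:perturb} with $M=Z$, the matrix $\Xt_{2b}$ is invertible and
\[
\|\Xt_{2b}^{-1}-Z^{-1}\|\le8\alpha^2\phi=\delta .
\]
Adding the last two inequalities completes the induction.

At $b=n$ we obtain $\|\Xt_n^{-1}-A\|\le\eta/(2\nu)$, and \eqref{eq:perturb} with $M=A$ yields $\|\Xt_n-A^{-1}\|\le\eta\nu$. The two stability statements follow from $\|A\|\le1+\|L\|$ and $1\le\|A\|\le\kappa$.
\end{proof}

This proves \cite[Theorem 3.1]{source}. The case $b_0=1$, $r=0$ also shows that MBH alone is $3$-stable on all unit lower triangular matrices.

For the application, recall that a \emph{$\Delta$-matrix} \cite[Definition 2.2]{source} is a unit lower triangular matrix with
\[
A_{ij}=\beta_i\,k_i^\top\Gamma_i\Gamma_j^{-1}k_j\quad(i>j),\qquad \Gamma_i:=\diag(a_0)\cdots\diag(a_i).
\]
Here the $k_i$ are unit vectors, and the scalars $\beta_i$ and the entries of the vectors $a_i$ lie in $(0,1]$.

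\begin{corollary}\label{cor:delta}
For every $\epsilon\in(0,1)$, MXR inverts a $\Delta$-matrix with relative error at most $\epsilon$ using $\log(1/\um)=\log(1/\epsilon)+O(\log(n))$ bits of precision.
\end{corollary}
\begin{proof}
A $\Delta$-matrix has $\alpha,\nu\le n$ (Appendix \ref{app:delta}), so $\eta\le n^{O(1)}\um$. If its entries must first be rounded, this changes $A$ by at most $n\um$ in norm. By \eqref{eq:perturb}, the inverse then changes by a relative amount of at most $2n^2\um$.
\end{proof}

\subsection{Iterative refinement}

Theorem \ref{thm:main} treats $r$ as a constant and uses only \eqref{eq:model}. With conventional matrix multiplication (and $C=3$), it holds for every $r$, with $s$ replaced by $b_0$ and with $c$ independent of $r$.

To see this, note that the computed matrices are then exactly lower triangular. For $n\um\le\frac12$, they satisfy the entrywise bound $|\fl(UV)-UV|\le2n\um|U||V|$ \cite[Eq.\ (3.13)]{higham}, and sums are rounded entrywise. Hence \eqref{eq:model} holds for the block diagonal parts on their own.

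Define $\phi$ with $s=b_0$, and write $[X]_{b_0}=A_{b_0}^{-1}+G$ for the computed $X$. After line 2 we have $\|G\|\le\phi$. An exact refinement step replaces $G$ by $-GA_{b_0}G$. If $\|G\|\le2\phi$, this has norm at most $4\alpha\phi^2\le\phi$. Moreover $\|[X]_{b_0}\|\le2\nu$, so by Lemma \ref{lem:formula} rounding adds $O(\mu\alpha\nu^2)$, which is at most $\phi$ for a suitable $c_0$. Thus $\|G\|\le2\phi$ after any number of steps. The base case of \eqref{eq:invariant} still holds, since $4\alpha^2\phi\le\delta$, and the rest of the proof is unchanged.

\section{Conclusion}

An exact merge can amplify the forward error, but it preserves the backward error. This gives a short proof of the stability theorem for MXR, and shows that the growing exponent of $\kappa$ came from the analysis and not from the algorithm. The cost of the first phase appears in the term $\|A\|^s$ and in the constant $c$, both of which grow quickly with $b_0$. Like the original theorem, the bound is asymptotic and does not by itself certify a half-precision computation.

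\begin{thebibliography}{9}

\bibitem{bh}
J.~R. Bunch and J.~E. Hopcroft.
Triangular factorization and inversion by fast matrix multiplication.
\emph{Mathematics of Computation}, 28:231--236, 1974.

\bibitem{ddh}
J.~Demmel, I.~Dumitriu, and O.~Holtz.
Fast linear algebra is stable.
\emph{Numerische Mathematik}, 108:59--91, 2007. arXiv:math/0612264.

\bibitem{higham95}
N.~J. Higham.
Stability of parallel triangular system solvers.
\emph{SIAM Journal on Scientific Computing}, 16(2):400--413, 1995.

\bibitem{higham}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{source}
A.~Sobczyk, G.~Gottardo, C.~K. Matzoros, M.~De~Vita, F.~Skogh, A.~Zouzias, and J.~Zhuang.
Fast and stable triangular inversion for Delta-Rule linear transformers.
arXiv:2605.21325, 2026. Extended version of a NeurIPS 2026 paper.

\bibitem{su}
J.~Su.
Blog post, \url{https://kexue.fm/archives/11563}, as cited in \cite{source}.

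\bibitem{wilkinson}
J.~H. Wilkinson.
Error analysis of direct methods of matrix inversion.
\emph{Journal of the ACM}, 8(3):281--330, 1961.

\bibitem{zhang}
E.~Zhang.
Accurate products, inaccurate inverse: Emulated FP64 BLAS in blocked triangular inversion.
arXiv:2611.31030, 2026.

\end{thebibliography}

\appendix
\section{Deferred proofs}

Neither of the following is used in the proof of Theorem \ref{thm:main}.

\subsection{A restriction on the precision is needed}\label{app:small}

Let $A=I-S$, where $S$ has ones on the first subdiagonal and zeros elsewhere. Then $A^{-1}$ is the lower triangular all-ones matrix, so $\nu\le n$ and $\kappa\le2n$. The model allows each product in line 6 to return $1+\um$ times its exact value, with all other operations exact. The bottom left entry $x_b$ of each block of $\Xt_b$ then satisfies $x_{b_0}=1$ and $x_{2b}=(1+\um)^2x_b^2$. Hence
\[
x_n=(1+\um)^{2(n/b_0-1)}.
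\]
For fixed $\um$ this is exponential in $n$, whereas the bound of Definition \ref{def:stable} with $f=\polylog(n)$ is $n^{\polylog(n)}$.

\subsection{Norms of a $\Delta$-matrix and its inverse}\label{app:delta}

It suffices to show that all entries of $A$ and $A^{-1}$ lie in $[-1,1]$. For $A$ this follows from $\|\Gamma_i\Gamma_j^{-1}\|\le1$ for $i>j$. For $A^{-1}$ it is \cite[Proposition 2.1]{source}, which extends the DeltaNet case in \cite{su}. We recall that argument, written as a recurrence.

Let $x$ be column $j$ of $A^{-1}$, and put $w_i:=\sum_{l=j}^i\Gamma_i\Gamma_l^{-1}k_l\,x_l$. Then $x_j=1$ and $w_j=k_j$. For $i>j$, row $i$ of $Ax=e_j$ gives
\[
x_i=-\beta_ik_i^\top\diag(a_i)\,w_{i-1},
\qquad\text{and so}\qquad
w_i=(I-\beta_ik_ik_i^\top)\diag(a_i)\,w_{i-1}.
\]
Both matrix factors have norm at most one. Therefore $\|w_i\|\le1$ and $|x_i|\le1$ for all $i\ge j$.

\end{document}
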